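# AFFINE MINIMAX NONPARAMETRIC ESTIMATION UNDER MOMENT RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X^n$ be the sum of $n$ independent copies of a random vector whose mean $p$ is estimated under squared error loss. For $n\ge4$ and $A>0$ we prove that $(X^n+Ab)/(n+A)$ is minimax over some family of distributions, with finite positive risk, if and only if $n/A^2$ is an integer. We also study distributions on $[-M,M]$ with variance at most $N-p^2/N$, where $N>1$ and $M\ge N+1$. If this restriction is imposed on the moments averaged over a prior, an affine estimator is gamma minimax. If it is imposed on the distribution itself and $N$ is not an integer, the best affine estimator exceeds the minimax risk by $(c_N+o(1))n^{-\lceil N\rceil-1/2}$, with an explicit $c_N>0$.

2020 *Mathematics Subject Classification*: 62C20, 62G05.
*Key words and phrases*: minimax estimation, gamma minimax estimation, affine estimator, Krawtchouk polynomials.

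## 1. Introduction

Let $Z_1,\dots,Z_n$ be independent copies of a random vector $Z$ in $\mathbb R^k$ whose distribution $P$ has finite second moments. Put
$$p=E_PZ,\qquad \sigma^2=E_P\|Z-p\|^2,\qquad X^n=\sum_{j=1}^nZ_j .$$
An estimator $d$ of $p$ has risk $R(d,P)=E_P\|d-p\|^2$ and, under a prior $\pi$, Bayes risk $r(d,\pi)=E_\pi R(d,P)$. We are interested in the estimators
$$d_{A,b}=\frac{X^n+Ab}{n+A},\qquad 0<A<\infty,\quad b\in\mathbb R^k,$$
which are the Bayes rules for Dirichlet process priors. Throughout, the weight $A$ and the number $N$ are linked by $A=\sqrt{n/N}$, so that
$$R(d_{A,b},P)=\frac{n}{(n+A)^2}\Big(\sigma^2+\frac{\|p-b\|^2}{N}\Big).\tag{1}$$

A set $\mathcal G\subset\mathbb R^{k+1}$ can express information on moments in two ways. We may assume that the prior belongs to
$$\Gamma=\{\pi:(E_\pi E_PZ,\ E_\pi E_P\|Z\|^2)\in\mathcal G\}$$
and look for a *$\Gamma$-minimax* rule, which minimizes $\sup_{\pi\in\Gamma}r(d,\pi)$. Or we may assume that $(E_PZ,E_P\|Z\|^2)\in\mathcal G$ and look for a *minimax* rule. For bounded $Z$ and convex $\mathcal G$, Wilczyński (2003) proved that a rule with $A=\sqrt n$ is $\Gamma$-minimax. When $\mathcal G=\mathbb R^{k+1}$ the two problems coincide, and one recovers the minimax results of Hodges and Lehmann (1950), Dykstra (1990) and Wilczyński (1992).

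We ask how far such exact affine solutions extend. In Section 2 we show that nonconvex sets $\mathcal G$ produce $\Gamma$-minimax rules with every weight in $(0,\sqrt n)$. In Section 3 we show that for $n\ge4$ the only weights of minimax rules are
$$\sqrt n,\quad \sqrt{n/2},\quad\sqrt{n/3},\quad\dots,$$
whatever the dimension and the family of distributions, provided the minimax risk is finite and positive. In Section 4 we find, in the one-dimensional bounded model of Section 2, the exact asymptotic loss of affine rules at the intermediate weights. Its exponent changes each time $N$ passes an integer. Section 5 shows that the condition $n\ge4$ cannot be weakened.

Affine Bayes rules in exponential families were studied by Jewell (1974) and Diaconis and Ylvisaker (1979), and $\Gamma$-minimax rules in families with quadratic variance by Eichenauer-Herrmann (1991). By Morris (1982), a natural exponential family on the line with variance $N-p^2/N$, $N>0$, is binomial, so that $N$ is an integer. This is the closest predecessor of Theorem 2 known to us. Our theorem assumes no exponential structure and uses minimaxity at a single sample size.

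Second order expansions of the minimax risk for a restricted mean were given by Levit (1980), Bickel (1981) and Melkman and Ritov (1987). Sudijono *et al.* (2026) found a second order gap between affine and general rules in randomized experiments. In Theorem 3 the two risks agree to an order which grows without bound with $N$, and we determine the first term in which they differ.

## 2. Gamma minimax estimate

Let $k=1$, $N\ge1$ and $M\ge N+1$, and consider distributions on $[-M,M]$. Put
$$v(p)=N-p^2/N,\qquad \mathcal G_N=\{(\nu_1,\nu_2):\nu_2-\nu_1^2\le v(\nu_1)\}.$$
The value $v(0)=N$ merely fixes the scale. For $N>1$ the set $\mathcal G_N$ is not convex. Let $\Gamma_N$ be the corresponding set of priors, and let
$$\mathcal P_N=\{P:\sigma^2\le v(p)\},\qquad \rho_n=\inf_d\sup_{P\in\mathcal P_N}R(d,P),$$
$$\lambda_n=\frac{nN}{(n+A)^2}=\frac{N}{(\sqrt n+N^{-1/2})^2}.$$

**THEOREM 1.** *For every $n\ge1$ the estimator $d_{A,0}$ is $\Gamma_N$-minimax, and it is minimax over $\mathcal P_N$ among affine estimators. In both problems its maximum risk is $\lambda_n$. If $N$ is an integer, then also $\rho_n=\lambda_n$.*

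*Proof.* Since $\sigma^2+p^2/N=E_PZ^2-(1-1/N)p^2$, formula (1) and Jensen's inequality give $r(d_{A,0},\pi)\le\lambda_n$ on $\Gamma_N$. In particular $R(d_{A,0},P)\le\lambda_n$ on $\mathcal P_N$.

For the lower bound, let $(\beta_1,\beta_2,\beta_3)$ have the Dirichlet distribution with parameters $(1/2,A/2,A(N-1)/2)$, where $\beta_3=0$ if $N=1$. Put $a=N\sqrt{\beta_1+\beta_2}$ and $p=\pm N\sqrt{\beta_1}$, with an independent fair sign. Let $P$ be the distribution on $\{-a,a\}$ with mean $p$. This defines a prior $\pi^*$.

The sample reveals $a$, and $(1+p/a)/2$ is independent of $a$ with distribution Beta$(A/2,A/2)$. Hence $d_{A,0}$ is $\pi^*$-Bayes. Moreover,
$$E(\sigma^2\mid p)=N^2E(\beta_2\mid\beta_1)=N(1-\beta_1)=v(p).$$
Thus $r(d_{A,0},\pi^*)=\lambda_n$, and the conditional priors $\pi^*(\cdot\mid p)$ belong to $\Gamma_N$. Consequently $\sup_{\Gamma_N}r(d,\pi)\ge r(d,\pi^*)\ge\lambda_n$ for every $d$.

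The risk of an affine estimator depends only on $(p,\sigma^2)$ and is affine in $\sigma^2$. Its Bayes risk under $\pi^*(\cdot\mid p)$ therefore equals its risk at the distribution with mean $p$ on the two points $\pm\sqrt{p^2+v(p)}$. That distribution lies in $\mathcal P_N$, which proves the second assertion.

If $N$ is an integer, let $Z$ be a sum of $N$ independent signs whose common success probability has the prior Beta$(AN/2,AN/2)$, as in Hodges and Lehmann (1950). Then $\sigma^2=v(p)$, and $d_{A,0}$ is Bayes with constant risk $\lambda_n$. ∎

Formula (6) of Wilczyński (2003) would give the value $N/(\sqrt n+1)^2$, which is smaller than $\lambda_n$ for $N>1$. So convexity cannot be omitted there.

## 3. Affine minimax estimates

In this section $k$ is arbitrary and boundedness is not assumed.

**THEOREM 2.** *Let $n\ge4$, and let $\mathcal P_0$ be any family of distributions on $\mathbb R^k$ with finite second moments. Suppose that $d_{A,b}$ is minimax over $\mathcal P_0$ and that the minimax risk is finite and positive. Then $N=n/A^2$ is an integer. Moreover, the weak closure of $\mathcal P_0$ contains the law of $b+\xi_1+\dots+\xi_N$, where the $\xi_j$ are i.i.d., nondegenerate and concentrated on a sphere centred at $0$.*

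Conversely, every positive integer $N$ and every $b$ occur: place the family $\mathcal P_N$ of Theorem 1 on a line through $b$. The integrality of $N$ also holds in the setting of Wilczyński (2003), with loss matrix $C$ and data $Y_j$, as one sees by taking $Z=C^{1/2}z(Y)$.

We need two lemmas and an identity. The first lemma is standard.

**LEMMA 1.** *On a weakly compact set of distributions with bounded second moments there is a prior whose minimal Bayes risk equals the minimax risk.*

*Proof.* On such a set $p$ is continuous and bounded. For bounded continuous $d$, the function $r(d,\pi)$ is convex in $d$, and it is affine and continuous on the compact convex set of priors. By the minimax theorem of Fan (1953), $\max_\pi\inf_dr=\inf_d\max_\pi r$ for this class of estimators. The right side is at least the minimax risk. The infimum on the left is the minimal Bayes risk, because bounded continuous functions are dense in $L^2$ of the marginal law of the sample. ∎

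**LEMMA 2.** *Let $\xi$ be a nondegenerate random vector with $\|\xi\|=c$, and let $u(\theta)=Ee^{\theta\cdot\xi}$. If $N>0$ and $u^N$ extends from $\mathbb R^k$ to an entire function $f$, then $N$ is an integer.*

*Proof.* The dot denotes the bilinear product on $\mathbb C^k$. The function $u$ is entire and $\Delta u=c^2u$. We will show that $u$ has a simple zero.

Choose a real vector $e$ for which $e\cdot\xi$ is nondegenerate. The function $\zeta\mapsto u(\zeta e)$ has exponential type and is not an exponential, so it has a zero by Hadamard's theorem. Every zero $x+iy$ of $u$ satisfies $\|y\|>1/c$, since otherwise $\operatorname{Re}u(x+iy)>0$.

For $0<\beta\le1$ let $z_0=x_0+iy_0$ minimize $\beta\|x\|^2+\|y\|^2$ over the zeros of $u$. The minimum is bounded uniformly in $\beta$, so we can fix $\beta$ so small that $\beta\|x_0\|<\|y_0\|$. Then $l=\beta x_0-iy_0$ satisfies $l\cdot l\ne0$.

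Let $q$, of degree $j\ge1$, be the first nonzero homogeneous term of the Taylor series of $u$ at $z_0$. The differential of the minimized function at $z_0$ is $w\mapsto2\operatorname{Re}(l\cdot w)$. Hence, on each compact subset of the half-space $\operatorname{Re}(l\cdot w)<0$, the function $s^{-j}u(z_0+sw)$ has no zeros for small $s>0$. By Hurwitz's theorem its limit $q$ has no zeros in that half-space.

By homogeneity, $q$ can vanish only where $l\cdot w=0$, so $q$ is a multiple of $(l\cdot w)^j$. The equation $\Delta u=c^2u$ gives $\Delta q=0$, that is, $j(j-1)\,l\cdot l=0$. Thus $j=1$.

The identity $u\nabla f=Nf\nabla u$ extends to $\mathbb C^k$. On a generic complex line through $z_0$, the function $u$ has a simple zero at $z_0$ and $f\not\equiv0$. Comparing the residues of $f'/f$ and $Nu'/u$, we see that $N$ is the order of the zero of $f$. ∎

For compactly supported $P$ let $P_\theta(dx)\propto e^{\theta\cdot x}P(dx)$, and define
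$$D_iF(P)=\frac{\partial}{\partial\theta_i}F(P_\theta)\Big|_{\theta=0},\qquad L_iF=D_iF-Ap_iF.$$
Put $W=X^n-(n+A)p=(n+A)(d_{A,0}-p)$. If $U$ is a statistic, bounded on the support, and $F(P)=E_PU$, then differentiation under the integral gives
$$E_P(W_iU)=L_iF(P).\tag{2}$$
Every polynomial of degree at most $n$ in the moments of $P$ has the form $E_PU$, where $U$ is the corresponding U-statistic.

*Proof of Theorem 2.* We will show that, for almost every $P$ drawn from a least favourable prior, the risk is constant along the whole family $(P_\theta)$. Lemma 2 will then apply.

We may take $b=0$. Let
$$V=\sup_{\mathcal P_0}(\sigma^2+\|p\|^2/N)\in(0,\infty),\qquad g=\sigma^2+\|p\|^2/N-V.$$
The second moments are bounded on $\mathcal P_0$, so its weak closure is compact. On the closure, $p$ is continuous and $\sigma^2$ is lower semicontinuous. Hence $g\le0$ there, and $d_{A,0}$ remains minimax.

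Let $\pi$ be the prior given by Lemma 1. Then $d_{A,0}$ is $\pi$-Bayes and $g=0$ $\pi$-a.s. In particular $X^n/(n+A)$ is the posterior mean of the bounded vector $p$. So $X^n$ is a.s. bounded, and $\pi$-almost all $P$ are supported in one fixed ball. Since $E(W\mid Z_1,\dots,Z_n)=0$, (2) yields
$$E_\pi L_iF=0\tag{3}$$
for all polynomials $F$ of degree at most $4$ in the moments.

For a multi-index $\alpha$ put
$$G_\alpha(P)=\iint(x+y)^\alpha\Big(\frac{\|x-y\|^2}{2}+\frac{x\cdot y}{N}-V\Big)P(dx)P(dy).$$
Each $G_\alpha$ has degree at most $2$ in the moments. We have $G_0=g$ and $D_iG_\alpha=G_{\alpha+e_i}-2p_iG_\alpha$, where $e_i$ is the $i$th unit vector. If $G_\alpha=0$ a.s., then
$$L_i(G_\alpha G_{\alpha+e_i})=G_{\alpha+e_i}^2\quad\text{a.s.},$$
and (3) gives $G_{\alpha+e_i}=0$ a.s. By induction all the $G_\alpha$ vanish a.s.

Taking $F=p_i$ in (3) and summing, we get $E_\pi\sigma^2=AE_\pi\|p\|^2$. As $g=0$ a.s. and $V>0$, both sides are positive. We can therefore fix a nondegenerate, compactly supported $P$ in the closure of $\mathcal P_0$ at which all the $G_\alpha$ vanish.

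Expanding $e^{\theta\cdot(x+y)}$ in a power series, we obtain $g(P_\theta)=0$ for all $\theta\in\mathbb R^k$. For the entire function $f(\theta)=E_Pe^{\theta\cdot Z}$ this reads
$$\Delta\log f+\|\nabla\log f\|^2/N=V.$$
Hence $u=f^{1/N}$ is a positive solution of $\Delta u=c^2u$ on $\mathbb R^k$, with $c^2=V/N$ and $u(0)=1$. Every such solution has the form $Ee^{\theta\cdot\xi}$ with $\|\xi\|=c$ (Caffarelli and Littman (1982); for $k=1$ this is elementary). Since $P$ is nondegenerate, so is $\xi$. By Lemma 2, $N$ is an integer, and $f=u^N$ identifies $P$ as the law of $\xi_1+\dots+\xi_N$. ∎

## 4. Minimax risk

We return to the model of Section 2. By Theorems 1 and 2, for $n\ge4$ the equality $\rho_n=\lambda_n$ holds exactly when $N$ is an integer. We now evaluate the difference in the other cases.

**THEOREM 3.** *Fix a noninteger $N>1$ and $M\ge N+1$, and let $m=\lceil N\rceil$. Then, as $n\to\infty$,*
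$$\rho_n=\frac{N}{(\sqrt n+N^{-1/2})^2}-\frac{c_N+o(1)}{n^{m+1/2}},$$
*where*
$$c_N=\frac{[(m+1)!\,N(N-1)\cdots(N-m)]^2}{2\,(2m-1)!\,(N-1)\,N^{m+1/2}}.$$

For instance, $\lambda_n-\rho_n\sim(\sqrt6/8)\,n^{-5/2}$ when $N=3/2$.

*Proof.* We first describe the formal moments of a binomial law with noninteger index. Then we bound $\rho_n$ from below, using distributions which imitate these moments. Finally, we use a square whose formal expectation is negative to show that no prior does asymptotically better.

Put
$$\varepsilon=(nN)^{-1/4},\qquad t=\frac p{N\varepsilon}=A\varepsilon p,\qquad g=\sigma^2-v(p),\qquad \mu_j=E_PZ^j,$$
$$h=-(m+1)!\,N(N-1)\cdots(N-m)>0,\qquad\tau=2N(N-1),$$
and let $\gamma=(n+A)^2(\lambda_n-\rho_n)/n\ge0$. The assertion is equivalent to
$$\gamma=\Big(\frac{h^2}{\tau(2m-1)!}+o(1)\Big)\varepsilon^{4m-2}.\tag{4}$$
A quantity is called *negligible* if it is $O(n^{-j})$ for every $j$. We write $H_j=(t-d/dt)^j1$ for the Hermite polynomials. Thus $H_j'=jH_{j-1}$, and $H_j^2$ has standard normal expectation $j!$.

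**Step 1. Formal binomial moments.** Define a linear functional $\Lambda_p$ on polynomials by
$$\sum_{j\ge0}\Lambda_p(x^j)\frac{\theta^j}{j!}=\Big(\cosh\theta+\frac pN\sinh\theta\Big)^N.$$
Differentiation gives
$$v(p)\,\partial_p\Lambda_p(x^j)=\Lambda_p(x^{j+1})-p\Lambda_p(x^j).\tag{5}$$
The Krawtchouk polynomials $K_0=1$, $K_1=x$, $K_{j+1}=xK_j-j(N-j+1)K_{j-1}$ satisfy
$$\Lambda_0(K_iK_j)=\delta_{ij}\,j!\,N(N-1)\cdots(N-j+1).$$
This is classical for large integers $N$, and both sides are polynomials in $N$. So $\Lambda_0$ is positive on squares of nonzero polynomials of degree at most $m$, while
$$\Lambda_0(K_2^2)=\tau,\qquad\Lambda_0(K_{m+1}^2)=-h.$$
(Positivity of formal moments up to a limited degree is also the idea behind the knapsack bound of Grigoriev (2001).)

By Gauss quadrature (Chihara (1978), Chapter I), there is a distribution $Q$ with positive masses at the $m+1$ distinct zeros of $K_{m+1}$ which agrees with $\Lambda_0$ up to degree $2m+1$. As $E_QK_{m+1}^2=0$, its moment of order $2m+2$ exceeds that of $\Lambda_0$ by $h$. The same then holds for the cumulant of that order.

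The zeros are the eigenvalues of a finite Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt{j(N-j+1)}\le(N+1)/2$. Hence they lie in $(-N-1,N+1)$.

**Step 2. The lower bound for $\rho_n$.** In this step $O_j$ denotes a function analytic near the origin whose Taylor series has no terms of total degree below $j$.

Let $B$ be the even polynomial with $B(0)=0$ and $B''=hH_{2m}/(2m)!$. Then $\varepsilon^{2m+2}B(\theta/\varepsilon)$ is a homogeneous polynomial in $(\varepsilon,\theta)$, equal to $h\theta^{2m+2}/(2m+2)!$ at $\varepsilon=0$.

The map from $m+1$ atoms and their masses to the moments of orders $0,\dots,2m+1$ has a nonzero Jacobian at $Q$, of confluent Vandermonde type. We can therefore prescribe the first $2m+1$ cumulants near those of $Q$. This gives distributions $Q_\varepsilon$ on $[-M,M]$, with atoms and masses analytic in small $\varepsilon$, such that $Q_0=Q$ and
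$$\psi(\theta):=\log E_{Q_\varepsilon}e^{\theta Z}=N\log\cosh\theta+\varepsilon^{2m+2}B(\theta/\varepsilon)+O_{2m+3}.$$
Here the coefficient of $\theta^{2m+2}$ is correct at $\varepsilon=0$ by Step 1.

Consider the distributions proportional to $e^{\theta x+\eta x^2}Q_\varepsilon(dx)$. At $\eta=0$,
$$g=\psi''+(\psi')^2/N-N=\frac{h}{(2m)!}\,\varepsilon^{2m}H_{2m}(\theta/\varepsilon)+O_{2m+1}.$$
The Jacobian matrix of $(p,g)$ with respect to $(\theta,\eta)$ at the origin is $\operatorname{diag}(N,\tau)$. So for some $\delta\in(0,N)$, all small $\varepsilon$ and all $|p|\le\delta$, we can choose $\theta$ and $\eta$ analytically in $(\varepsilon,p)$ so that the mean is $p$ and $g=0$. We have
$$\theta=p/N+O_2,\qquad\eta=-\frac h{\tau(2m)!}\,\varepsilon^{2m}H_{2m}(t)+O_{2m+1}.$$

The resulting family lies in $\mathcal P_N$. Its score is
$$\ell(x)=(\partial_p\theta)(x-p)+(\partial_p\eta)(x^2-\mu_2).$$
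The projection of $\ell$ on $x-p$ is $(x-p)/v$. The residual variance of $Z^2$ after regression on $Z$ is $\tau+O_1$. The Fisher information is therefore $I=1/v+(\partial_p\eta)^2(\tau+O_1)$, and
$$v^2I-v=\frac{h^2}{\tau((2m-1)!)^2}\,\varepsilon^{4m-2}H_{2m-1}(t)^2+O_{4m-1}.\tag{6}$$

We now use the weighted van Trees argument (see Gill and Levit (1995)). Let $w$ be the density on $(-N,N)$ proportional to $v^{AN/2-1}$. Then $(vw)'=-Apw$, and
$$\bar v:=\int vw\,dp=A\int p^2w\,dp=\frac{nN}{n+A}.$$
Under $w$, the variable $t$ converges to a standard normal one with all moments. The values $w(\pm\delta)$ and the mass outside $[-\delta,\delta]$ are negligible. By (6),
$$\kappa:=\int_{-\delta}^\delta(v^2I-v)w\,dp=\Big(\frac{h^2}{\tau(2m-1)!}+o(1)\Big)\varepsilon^{4m-2}.$$

Let $T=v\sum_j\ell(Z_j)-Ap$, and let $E_w$ denote integration over the sample and over $w(p)\,dp$ on $[-\delta,\delta]$. It suffices to consider estimators with $|d|\le N$. Up to negligible terms, integration by parts gives $E_w[(d-p)T]=\bar v$, while
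$$E_wT^2=nE_w(v^2I)+A^2E_wp^2=n(N+\kappa).$$
By the Cauchy–Schwarz inequality, again up to negligible terms,
$$\rho_n\ge\frac{\bar v^2}{n(N+\kappa)}\ge\frac{n(N-\kappa)}{(n+A)^2}.$$
This proves the inequality "$\le$" in (4). In particular, since $m\ge2$,
$$\gamma=O(\varepsilon^{4m-2})=O(\varepsilon^6),\qquad n\gamma=O(\varepsilon^{4m-6})=O(\varepsilon^2).\tag{7}$$

**Step 3. Estimates for a least favourable prior.** Let $\pi$ be the prior on $\mathcal P_N$ given by Lemma 1, let $d_\pi$ be its Bayes rule, and let $E$ be the joint expectation. From now on, bounds are uniform in $P\in\mathcal P_N$, and $\widetilde O(x)$ means $O(x\log^jn)$ for some $j$. We omit the index of $D$ and $L$.

By (1) and the equality $r(d_{A,0},\pi)=\rho_n+E(d_{A,0}-d_\pi)^2$,
$$\gamma=E|g|+\frac{(n+A)^2}{n}E(d_{A,0}-d_\pi)^2.$$
For every bounded statistic $U$ we have $E(WU)=(n+A)E[(d_{A,0}-d_\pi)U]$. Therefore
$$E|g|\le\gamma,\qquad|E(WU)|\le(n\gamma\,EU^2)^{1/2}.\tag{8}$$

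The U-statistic of a fixed polynomial $F$ in the moments has variance $O(1/n)$. Thus (2) and (8) give
$$|E\,LF|\le[\gamma(nEF^2+O(1))]^{1/2}.$$
Put $g_j=D^jg$. These are polynomials in the moments, because $D\mu_j=\mu_{j+1}-p\mu_j$, and so they are bounded. We apply the last inequality three times, using (7).

* Since $Lp=\sigma^2-Ap^2$, we get $Ep^2=O(\varepsilon^2)$.
* Since $L(gg_1)=g_1^2+gg_2-Apgg_1$, we get $Eg_1^2=O(A\gamma+\sqrt\gamma)=O(\varepsilon^3)$.
* Since $L(g_1g_2)=g_2^2+g_1g_3-Apg_1g_2$, we get $Eg_2^2=O(E|g_1|+AE|pg_1|+\varepsilon^{5/2})=O(\varepsilon^{1/2})$.

In summary,
$$Eg^2=O(\varepsilon^{4m-2}),\qquad Eg_1^2=O(\varepsilon^3),\qquad Eg_2^2=O(\varepsilon^{1/2}).\tag{9}$$

Next we show that, with $\omega=\varepsilon\log^2n$,
$$\pi(|p|>\omega)=O(\varepsilon^{4m-4}).\tag{10}$$
Let $\bar Z=X^n/n$ and $\phi(x)=\exp(\min(x-\omega,0)/\varepsilon)$. Then
$$|\phi(\bar Z)-\phi(p)|\le\phi(p)\big(e^{|\bar Z-p|/\varepsilon}-1\big).$$
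By Hoeffding's inequality the right side has $L^2$ norm $O(\varepsilon)\phi(p)$ under $P$. As $E_PW^2\le nN=\varepsilon^{-4}$, it follows that
$$-E_P[W\phi(\bar Z)]=(Ap+O(1/\varepsilon))\,\phi(p).$$
For $p\le\omega/2$, both this expression and $\phi(p)$ are negligible. For $p>\omega/2$ and large $n$, the expression is at least $\phi(p)/\varepsilon$.

Put $J=E\phi(p)$. Since $E\phi(\bar Z)^2=O(J)$, (8) gives $J/\varepsilon\le O(\sqrt{n\gamma J})$ up to a negligible term. By (7), $\pi(p>\omega)\le J=O(\varepsilon^{4m-4})$. The other tail is treated in the same way, and (10) follows.

**Step 4. Localization.** Let $\mathcal A$ be the ring of polynomials in $\varepsilon,t,\mu_1,\mu_2,\dots$ with coefficients independent of $n$. We regard its elements as functions of the moments, with $t=\mu_1/(N\varepsilon)$. They are $\widetilde O(1)$ on $\{|p|\le3\omega\}$. The operators $\varepsilon\,\partial/\partial\mu_i$, $\varepsilon D$ and $\varepsilon L=\varepsilon D-t$ preserve $\mathcal A$, and
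$$\varepsilon Dt=\sigma^2/N=1+g/N-\varepsilon^2t^2.\tag{11}$$

Fix $F\in g\mathcal A+\varepsilon\mathcal A$. For large $n$ let $U$ be its U-statistic, which is bounded by a power of $n$, and put $s^2=n\operatorname{Var}_PU$. The variance formula of Hoeffding (1948), in its orthogonal form, is the finite sum
$$\operatorname{Var}_PU=\sum_{j\ge1}\frac{E_PF^{(j)}(Z_1,\dots,Z_j)^2}{j!\,n(n-1)\cdots(n-j+1)},$$
where
$$F^{(j)}(z_1,\dots,z_j)=\sum_{i_1,\dots,i_j}\frac{\partial^jF}{\partial\mu_{i_1}\cdots\partial\mu_{i_j}}\prod_{l=1}^j(z_l^{i_l}-\mu_{i_l}).$$
On $\{|p|\le3\omega\}$ the derivatives of $F$ of order $j$ are $\widetilde O((|g|+\varepsilon)\varepsilon^{-j})$. Since $n=\varepsilon^{-4}/N$, on this set
$$s^2=E_PF^{(1)}(Z)^2+\widetilde O(g^2+\varepsilon^2),\qquad |F|+\varepsilon s=\widetilde O(|g|+\varepsilon).\tag{12}$$

Write $E'$ for the integral with respect to $\pi$ over $\{|p|\le\omega\}$. We claim that
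$$|E'LF|\le[\gamma E'(nF^2+s^2)]^{1/2}+\widetilde O(\varepsilon^{4m-4}).\tag{13}$$
Let $\chi(x)$ equal $1$ for $|x|\le3\omega/2$, equal $0$ for $|x|\ge5\omega/2$, and be linear in between. We apply (8) to $U^*=U\chi(\bar Z)$. The probability that $|\bar Z-p|>\omega/2$ is negligible.

For $|p|\le\omega$, the difference $E_P(WU^*)-LF$ is therefore negligible, and $nE_P(U^*)^2\le nF^2+s^2$. For $|p|>3\omega$, both $E_P(WU^*)$ and $E_P(U^*)^2$ are negligible.

For $\omega<|p|\le3\omega$, comparison of $U^*$ with the constant $F\chi(p)$ gives
$$(n\operatorname{Var}_PU^*)^{1/2}\le s+\sqrt N|F|/\omega.$$
Hence, by (12),
$$|E_P(WU^*)|\le\sqrt N s+\frac{N|F|}{\omega}+3A\omega\Big(|F|+\frac s{\sqrt n}\Big)=\widetilde O(1+|g|/\varepsilon),$$
$$E_P(U^*)^2=\widetilde O(g^2+\varepsilon^2).$$
By (7)–(10), this region contributes $\widetilde O(\varepsilon^{4m-4})$ to $E(WU^*)$ and $\widetilde O(\varepsilon^{8m-8})$ to $n\gamma E(U^*)^2$. This proves (13).

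As a first application, note that $H_{2m-1}^2-(2m-1)!$ has normal mean zero. It therefore equals $q'-tq$ for a polynomial $q$. Take $F=\varepsilon q(t)$. By (11), $LF=q'-tq+\widetilde O(|g|+\varepsilon^2)$ on $\{|p|\le\omega\}$. The right side of (13) tends to zero by (7) and (12). Consequently,
$$E'H_{2m-1}(t)^2\to(2m-1)!.\tag{14}$$

**Step 5. The upper bound for $\rho_n$.** Let $f_j=\mu_{j+2}-\Lambda_p(x^{j+2})$, so that $f_0=g$. From (5) and $Dp=v+g$ we get
$$Df_j=f_{j+1}-pf_j-g\,\partial_p\Lambda_p(x^{j+2}).$$
By induction, $f_j-g_j$ is a combination of $g_0,\dots,g_{j-1}$ whose coefficients are fixed polynomials in the moments. The polynomial $K_{m+1}^2$ is monic of degree $2m+2$, and $E_P$ agrees with $\Lambda_p$ on $1$ and $x$. Therefore
$$0\le E_PK_{m+1}(Z)^2=\Lambda_p(K_{m+1}^2)+\sum_{j=0}^{2m}S_jg_j,\tag{15}$$
where the $S_j$ are fixed polynomials in the moments and $S_{2m}=1$.

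Define
$$F=\varepsilon^{2m-1}\sum_{j=1}^{2m}\sum_{l=0}^{j-1}g_l\,(-L)^{j-1-l}S_j .$$
Since $L(g_lS)=g_{l+1}S+g_lLS$ for every $S$, the inner sums telescope under $L$:
$$\varepsilon^{1-2m}LF=\sum_{j=0}^{2m}S_jg_j-g\sum_{j=0}^{2m}(-L)^jS_j.$$
On $\{|p|\le\omega\}$ the first sum is at least $h-O(\omega)$, by (15). The remaining term is $\widetilde O(\varepsilon^{-2m}|g|)$, and its integral tends to zero by (7) and (8). Thus
$$E'LF\ge(h-o(1))\,\varepsilon^{2m-1}.\tag{16}$$

It remains to evaluate the right side of (13). The term of $F$ with indices $j,l$ belongs to $\varepsilon^{2m-j+l}g_l\mathcal A$. So
$$F=ga+\varepsilon ga_0+\varepsilon g_1a_1+\varepsilon^2g_2a_2+\varepsilon^3a_3,$$
where $a=(-\varepsilon L)^{2m-1}1$ and $a_0,\dots,a_3\in\mathcal A$. In particular (13) applies to $F$. By (9),
$$E'(nF^2)=\widetilde O(\varepsilon^{-4}Eg^2+\varepsilon^{-2}Eg_1^2+Eg_2^2+\varepsilon^2)\to0.$$

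The ideal $g\mathcal A+\varepsilon\mathcal A$ is preserved by $\varepsilon L$. Modulo this ideal, $-\varepsilon L$ acts on polynomials in $t$ as $t-d/dt$, by (11). Hence, on $\{|p|\le\omega\}$,
$$a=H_{2m-1}(t)+\widetilde O(|g|+\varepsilon).$$
Since $g=\mu_2-(1-1/N)p^2-N$, differentiation of $F$ gives, on the same set,
$$F^{(1)}(z)=H_{2m-1}(t)(z^2-\mu_2)+\widetilde O(|g|/\varepsilon+|g_1|+\varepsilon).$$
The representations of $f_0$ and $f_2$ show that
$$\mu_4-\mu_2^2=\tau+O(|p|+|g|+|g_1|+|g_2|).$$
It now follows from (9), (12) and (14) that $E's^2\to\tau(2m-1)!$. Inserting these limits and (16) in (13), we obtain
$$(h-o(1))\,\varepsilon^{2m-1}\le[\gamma(\tau(2m-1)!+o(1))]^{1/2}+\widetilde O(\varepsilon^{4m-4}).$$
As $4m-4>2m-1$, this is the inequality "$\ge$" in (4), and Theorem 3 is proved. ∎

The upper bound comes from the minimax theorem. The proof gives no closed formula for an estimator attaining it.

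## 5. Example

We show that Theorem 2 fails for each $n\le3$. In each case $d_{A,0}$ is a Bayes rule with constant positive risk on a finite family, and hence is minimax.

**EXAMPLE.** For $n=1$ or $n=2$ take any $A>0$. Give equal prior probabilities to the two distributions on $\{\pm\sqrt{1+A}\}$ with means $\pm1$. Bayes' formula gives the posterior mean $X^n/(n+A)$, and the two risks are equal by symmetry. So every weight occurs.

For $n=3$ take $A=3/2$, that is, $N=4/3$. Let $y$ be a random variable with $Ey=4/9$ whose values are the roots $(52\pm8\sqrt{21})/85$ of $85y^2-104y+16$. Then $Ey^2=16/45$ and $Ey^3=448/1275$. Let $P$ be the distribution on $\{-1,0,1\}$ with
$$p=\pm\sqrt{5y/7},\qquad q:=E_PZ^2=\tfrac57(1+y/4),$$
where the sign is fair and independent of $y$. Both roots give $|p|<q<1$, so these four distributions exist. For each of them $\sigma^2+p^2/N=5/7$, so the risk (1) is constant.

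The expectation of any statistic is a polynomial $F$ of degree at most $3$ in $(p,q)$. We have $Dp=q-p^2$ and $Dq=p-pq$. If $F$ is even in $p$, then $LF$ is odd and $E\,LF=0$. The remaining monomials give
$$Lp=q-\tfrac52p^2,\qquad L(p^3)=3p^2q-\tfrac92p^4,$$
$$L(pq)=q^2+p^2-\tfrac72p^2q,\qquad L(pq^2)=q^3+2p^2q-\tfrac92p^2q^2.$$
Substituting the three moments of $y$, we find that all four have expectation zero. By (2), $W$ is orthogonal to every statistic, so $d_{3/2,0}$ is Bayes. It is therefore minimax, although $N$ is not an integer.
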